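# Saddle Free Newton–Krylov Methods: Flipping the Hessian Costs No Extra Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle free Newton direction solves $(|H|+\gamma I)p=-g$, where $|H|$ is the Hessian with its negative eigenvalues flipped. Only products with $H$ are available, and we ask how many more of them this direction requires than the Newton direction. The answer is none. For every symmetric $H$, every $\gamma\ge0$, and every Krylov iterate for $Hp=-g$, the same Krylov space contains a computable iterate for the flipped system whose residual is no larger in any eigencomponent. For MINRES this gives descent directions with a rigorous stopping test, which is exactly minimax optimal when $\gamma=0$. No other rule for making the negative eigenvalues positive, while keeping the positive ones, is free in this sense. A variant that uses $2r+1$ products has a residual no larger than that of the low rank saddle free Newton method of O'Leary-Roseberry, Alger, and Ghattas run with $r$ exact eigenpairs.

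**Key words.** Nonconvex optimization, saddle free Newton, inexact Newton methods, Krylov methods, low rank methods, matrix sign function.

**AMS subject classifications.** 49M15, 65F10, 65F60, 65K10, 90C26

## 1. Introduction

Empirical risk minimization leads to problems of the form

$$\min_{w\in\mathbb R^d}F(w)=\frac1N\sum_{i=1}^NF_i(w),\tag{1.1}$$

with smooth nonconvex terms $F_i$. A stochastic Newton method sets $w_{k+1}=w_k+\alpha_kp$, where $p$ approximately solves

$$Hp=-g,\qquad H=\nabla^2F_{S_k}(w_k),\quad g=\nabla F_{X_k}(w_k),\tag{1.2}$$

and the subscripts denote averages over batches $S_k$ and $X_k$. When $H$ is indefinite, this iteration can be attracted to saddle points. The saddle free Newton (SFN) method [4, 9] instead solves

$$(|H|+\gamma I)p=-g,\tag{1.3}$$

where $|H|=(H^2)^{1/2}$ and $\gamma\ge0$ is a damping parameter. For large $d$, one accesses $H$ only through Hessian-vector products. Three features then make (1.3) look harder than (1.2):

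1. Products with $|H|$ are unavailable, so a linear solver cannot be run on (1.3).
2. The residual of (1.3) cannot be evaluated, so forcing conditions [5] cannot be tested directly.
3. The function $1/(|\lambda|+\gamma)$ is not smooth at the origin, which lies inside the spectral interval.

O'Leary-Roseberry et al. [15, 16] study two ways around these difficulties. Their low rank saddle free Newton method (LRSFN) flips a randomized rank $r$ approximation of $H$, but gains nothing from clustered eigenvalues. Their Newton–Krylov methods exploit clustering, but stop at negative curvature. They conclude [15] by suggesting an SFN method built on a Krylov solver.

Other matrix-free approaches exist. Dauphin et al. flip the projection of $H$ onto a Lanczos subspace [4]. Arjovsky [2] and Oldewage et al. [14] approximate a square root of $H^2$. Simpson and Becker apply Lanczos approximation to a smoothed absolute value [20]. Liu and Roosta extract negative curvature directions from MINRES [11].

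The closest error analysis comes from lattice QCD. Van den Eshof et al. prove that the error of Lanczos on $H^2$ for $\operatorname{sign}(H)g$ is at most the CG residual for $H^2x=g$ [22, Theorem 6]. This comparison squares the condition number. They also introduce interpolation at harmonic Ritz values, and observe numerically that the error of a Lanczos approximation based on $H$ follows the CG residual for $H$ [22, Section 4.3]. Chen et al. bound Lanczos errors for piecewise analytic functions by a linear system error times a contour integral that depends on the spectrum [3]. For Stieltjes functions and square roots of definite matrices, see [1, 7].

Here we compare (1.3) with (1.2) directly, on the same $H$ and $g$. We prove that

$$\min_{p\in\mathcal K_m}\|(|H|+\gamma I)p+g\|\;\le\;\min_{p\in\mathcal K_m}\|Hp+g\|\tag{1.4}$$

for every Krylov space $\mathcal K_m$ generated by $H$ and $g$. The constant is one, and nothing is assumed about the spectrum. A direction that meets the bound is obtained by taking one absolute value of a small matrix inside MINRES. To our knowledge, (1.4) is new even for $\gamma=0$, where it is a bound for the matrix sign function.

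We then show that the bound is optimal, that it tolerates inexact products, and that it characterizes flipping among eigenvalue modifications. A companion inequality shows that a Krylov method matches LRSFN with exact eigenpairs, using fewer products than the double pass randomized eigensolver.

## 2. Background

Notation: The matrix $H$ is real and symmetric, with orthonormal eigenvectors $u_i$ and eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|$. Unmarked norms of vectors and matrices are Euclidean and spectral. We write

$$\beta=\|g\|>0,\qquad A_\gamma=|H|+\gamma I,\qquad f_\gamma(\lambda)=\frac1{|\lambda|+\gamma}.$$

The space of real polynomials of degree at most $m$ is $\mathbb P_m$, with $\mathbb P_{-1}=\{0\}$, and $\mathcal Q_m=\{q\in\mathbb P_m:q(0)=1\}$. Interpolation at repeated nodes is in the Hermite sense. The interpolant on an empty set of nodes is zero.

**Definition 2.1** (Minimal residual). Let $\mathcal K_m=\mathcal K_m(H,g)=\operatorname{span}\{g,Hg,\dots,H^{m-1}g\}$. The MINRES residual norm [18] is

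$$\rho_m=\min_{p\in\mathcal K_m}\|Hp+g\|=\min_{q\in\mathcal Q_m}\|q(H)g\|.$$

With $m$ products, the Lanczos process gives

$$HV_m=V_{m+1}\bar T_m,\qquad g=\beta v_1.\tag{2.1}$$

The columns $v_1,\dots,v_m$ of $V_m$ form an orthonormal basis of $\mathcal K_m$. The $(m+1)\times m$ matrix $\bar T_m$ consists of a symmetric tridiagonal matrix $T_m$ followed by a row $b_me_m^T$. For $s\in\mathbb P_{m-1}$ one has $s(H)g=\beta V_ms(T_m)e_1$.

We use two assumptions.

**A1** (No breakdown) The subdiagonal entries of $\bar T_m$ are nonzero.

**A2** (Lipschitz Hessian) $\|\nabla^2F(w)-\nabla^2F(z)\|\le M\|w-z\|$ for all $w,z$.

Assumption A1 is in force whenever $\bar T_m$ appears, and it loses no generality. If it first fails at step $m$, then $\mathcal K_m$ is invariant under $H$. Our methods then return $-\beta V_m(|T_m|+\gamma I)^\dagger e_1$, which is an exact least squares solution of (1.3). Assumption A2 is used only in Theorem 3.5.

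## 3. Inexact Saddle Free Newton Methods

An inexact SFN method seeks a direction satisfying the forcing condition

$$\|A_\gamma p+g\|\le\eta_k\|g\|.\tag{3.1}$$

Our main result converts any polynomial method for the Newton system into a method for (3.1).

**Theorem 3.1** (Flipping does not increase the residual). *Let $\gamma\ge0$ and $q\in\mathcal Q_m$. There is $s\in\mathbb P_{m-1}$, computable from $q$ and $\gamma$ alone, such that*

$$\big|1-(|\lambda|+\gamma)s(\lambda)\big|\le|q(\lambda)|\qquad\text{for all }\lambda\in\mathbb R.\tag{3.2}$$

*If all roots of $q$ are real, $s$ is the interpolant of $f_\gamma$ at those roots. Consequently, for every $p^N\in\mathcal K_m$ there is $p\in\mathcal K_m$ with*

$$|u_i^T(A_\gamma p+g)|\le|u_i^T(Hp^N+g)|,\qquad i=1,\dots,d.\tag{3.3}$$

The proof is in Appendix A.1. Inequality (3.3) implies (1.4). Every residual estimate for the Newton system therefore carries over to (1.3), including estimates that use clusters and outliers. If $H$ is invertible, dividing by the eigenvalues gives the same comparison for the errors in the two directions. A single Lanczos run serves all values of $\gamma$.

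*Remark 1.* If $T_m$ is invertible, the roots of the CG residual polynomial are the eigenvalues of $T_m$. Hence the Lanczos direction $-\beta V_m(|T_m|+\gamma I)^{-1}e_1$ has residual in (1.3) at most the CG residual in (1.2). For invertible $H$ we have $\||H|p+g\|=\|Hp+\operatorname{sign}(H)g\|$. So the CG residual that appears in the experiment of [22, Section 4.3] is an upper bound for the sign function error at every step.

### 3.1. Saddle Free MINRES

Let $\bar T_m=QR$ be a thin QR factorization, and define the symmetric $m\times m$ matrix

$$C=R^{-T}T_mR^{-1}.$$

By the normal equations, the MINRES iterate is $p_m^N=-\beta V_mR^{-1}CRe_1$. We define the saddle free MINRES iterate by

$$p_m=-\beta V_mR^{-1}\,|C|(I+\gamma|C|)^{-1}\,Re_1.\tag{3.4}$$

For $\gamma=0$, the only change is that $C$ becomes $|C|$. When $T_m$ is invertible, (3.4) is the harmonic Lanczos approximation of [22] applied to $f_\gamma$. The form (3.4) remains defined when $T_m$ is singular.

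> **Algorithm 1: Inexact Saddle Free Newton–MINRES**
>
> Given $w_0$, repeat until converged:
> 1. Draw $X_k$ and $S_k$, and choose $\eta_k\in(0,1)$ and $\gamma\ge0$.
> 2. Run MINRES on $Hp=-g$, storing $V_m$ and ignoring negative curvature, until $\rho_m\le\eta_k\|g\|$ or breakdown occurs.
> 3. Form $p_m$ by (3.4), or take the exact solution at breakdown.
> 4. Set $w_{k+1}=w_k+\alpha_kp_m$, with $\alpha_k$ fixed or found by line search.

**Theorem 3.2** (Accuracy and descent). *For every $\gamma\ge0$ and $m\ge1$,*

$$\|A_\gamma p_m+g\|\le\rho_m,\qquad|p_m^THp_m|\le-g^Tp_m,\qquad\|Hp_m\|^2\le\|g\|^2-\rho_m^2.$$

*Moreover, $g^Tp_m<0$ whenever $\rho_m<\|g\|$.*

The proof is in Appendix A.2. By the first inequality, the scalar that MINRES already monitors certifies (3.1). By the second, the unit step gives sufficient decrease in the possibly indefinite quadratic model:

$$g^Tp_m+\tfrac12p_m^THp_m\le\tfrac12g^Tp_m.$$

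This holds at every inner iteration, so no curvature test is needed.

#### 3.1.1. Optimality

After $m$ Lanczos steps, the matrices consistent with the computed products are

$$\mathcal H_m=\{H'\text{ symmetric}:H'V_m=HV_m\}.$$

**Theorem 3.3** (Optimality of saddle free MINRES). *Let $\gamma=0$.*

*(a) For every $H$, $g$ and $m$,*

$$\inf_{p\in\mathbb R^d}\ \sup_{H'\in\mathcal H_m}\big\||H'|p+g\big\|=\rho_m,$$

*and $p_m$ attains the infimum.*

*(b) Suppose a deterministic algorithm makes $n$ adaptively chosen products and returns $p$ with $\||H'|p+g'\|\le\eta\|g'\|$, for every $g'$ and every $H'$ orthogonally similar to $H$. Then $\rho_{4n+4}\le2\eta\|g\|$ for every $g$.*

The proof is in Appendix A.3. Part (a) says that no method can certify a smaller residual from the same data, on any instance. Part (b) is a converse to (1.4). The competing algorithm may know all the eigenvalues and may leave the Krylov space, yet it gains only constant factors in work and accuracy. Analogous results for ordinary linear systems are in [13, 21].

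#### 3.1.2. Inexact products

Rounding errors or finite difference products perturb (2.1) and destroy orthogonality. The stopping test remains valid up to an explicit term.

**Theorem 3.4** (Perturbed Lanczos relation). *Suppose $HV_m=V_{m+1}\bar T_m+\Delta$ and $g=\beta v_1$, where $\bar T_m$ has the form described in Section 2 and the columns of $V_{m+1}$ need not be orthonormal. Then (3.4) satisfies*

$$\|A_\gamma p_m+g\|\le\beta\big\|V_{m+1}(e_1-\bar T_mR^{-1}CRe_1)\big\|+\beta\|\Delta R^{-1}\|_F.$$

The proof is in Appendix A.4. The first term is the norm of the recursively updated MINRES residual. The second is small when the errors in the products are small relative to the least singular value of $\bar T_m$.

#### 3.1.3. Local convergence and escape from saddle points

**Theorem 3.5** (Local behavior of Algorithm 1). *Let $w^*$ be a stationary point with invertible Hessian $H_*$. Let $\mu=\|H_*^{-1}\|^{-1}$, and let $\Pi$ be the orthogonal projector onto the negative eigenspace of $H_*$. Suppose that A2 holds, $\gamma=0$, $\alpha_k=1$, and*

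$$\delta_k:=\|H-\nabla^2F(w_k)\|+M\|w_k-w^*\|\le\mu/2.$$

*Then*

$$\|\nabla F(w_{k+1})-2\Pi\nabla F(w_k)\|\le c_0+c_1\|g\|+c_2\|g\|^2,\tag{3.5}$$

*where*

$$c_0=\|g-\nabla F(w_k)\|,\qquad c_1=\eta_k+\frac{4\delta_k}\mu,\qquad c_2=\frac{2M}{\mu^2}.$$

The proof is in Appendix A.5. The constant $c_0$ is the gradient sampling error. The constant $c_1$ collects the forcing term, the Hessian sampling error, and the distance to $w^*$. At a minimizer $\Pi=0$, and (3.5) is the usual inexact Newton estimate.

At a saddle point, suppose that the right side of (3.5) is at most $\epsilon\|\nabla F(w_k)\|$ with $\epsilon\le1/3$, and that $\|\Pi\nabla F(w_k)\|\ge2\epsilon\|\nabla F(w_k)\|$. Then

$$\|\Pi\nabla F(w_{k+1})\|\ge\tfrac32\|\Pi\nabla F(w_k)\|,\qquad\|(I-\Pi)\nabla F(w_{k+1})\|\le\tfrac12\|\Pi\nabla F(w_k)\|.$$

In particular the second hypothesis holds again at $w_{k+1}$. The growth factor does not depend on the condition number. Paternain et al. obtain this behavior from a full eigendecomposition [19], while Algorithm 1 obtains it at the cost of an inexact Newton solve.

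### 3.2. Comparison with Low Rank Saddle Free Newton

Neural network Hessians often have many eigenvalues near zero. Then $\rho_m$ may decay slowly, although the damping makes those eigenvalues unimportant. LRSFN is designed for this regime. With exact eigenpairs, its direction is

$$p_r^{LR}=-\big(|H^{(r)}|+\gamma I\big)^{-1}g,\qquad H^{(r)}=\sum_{i\le r}\lambda_iu_iu_i^T.$$

A Krylov method adapts to this regime if we add an interpolation node at the origin. Put $c(q)=1$ if the polynomial $q$ is even, and $c(q)=2$ otherwise. For $\gamma>0$ define

$$\tau_m=\frac1\gamma\min_{q\in\mathcal Q_{m-1}}c(q)\,\|Hq(H)g\|.\tag{3.6}$$

Since $\|Hq(H)g\|=\beta\|\bar T_mq(T_m)e_1\|$, computing $\tau_m$ takes two small least squares problems and no further products. These are the problems solved by LSMR [6], for even $q$, and by MinAres [12].

**Theorem 3.6** (Krylov accuracy is at least low rank accuracy). *Let $\gamma>0$.*

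*(a) For each $q\in\mathcal Q_{m-1}$ there is $s\in\mathbb P_{m-1}$, computable from $q$ and $\gamma$, such that*

$$\big|1-(|\lambda|+\gamma)s(\lambda)\big|\le\frac{c(q)}\gamma|\lambda q(\lambda)|\qquad\text{for all }\lambda\in\mathbb R.$$

*If all roots of $q$ are real, $s$ interpolates $f_\gamma$ at those roots and at $0$. When $q$ attains (3.6), the direction $\tilde p_m=-s(H)g$ satisfies $\|A_\gamma\tilde p_m+g\|\le\tau_m$.*

*(b) For all integers $0\le r<d$ and $j\ge0$,*

$$\tau_{2r+1}\le\|A_\gamma p_r^{LR}+g\|,\qquad\tau_{2r+2j+1}\le\frac{|\lambda_{r+1}|}{(2j+1)\gamma}\|g\|.$$

The proof is in Appendix A.6. The comparison is deterministic, holds for each individual $g$, and needs no eigenvalue gap. The Krylov method is not told $r$. By contrast, the randomized analysis in [15] multiplies $|\lambda_{r+1}|$ by a factor that grows like $\sqrt d$.

*Remark 2.* Algorithm 1 may also stop when $\tau_m\le\eta_k\|g\|$ and return $\tilde p_m$. We do not claim that $\tilde p_m$ is always a descent direction. A sufficient test is $\tau_m<\gamma\|\tilde p_m\|$, because $g^T\tilde p_m\le\tau_m\|\tilde p_m\|-\tilde p_m^TA_\gamma\tilde p_m$.

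### 3.3. Other Eigenvalue Modifications

A modified Newton method replaces $H$ by a positive definite matrix $\varphi(H)$. Inequality (1.4) singles out the absolute value.

**Theorem 3.7** (Uniqueness of flipping). *Let $\varphi:\mathbb R\setminus\{0\}\to(0,\infty)$ satisfy $\varphi(\lambda)=\lambda$ for $\lambda>0$. Then*

$$\min_{p\in\mathcal K_m}\|\varphi(H)p+g\|\le\rho_m$$

*holds for all invertible symmetric $H$, all $g$, and all $m$ if and only if $\varphi(\lambda)=|\lambda|$. For the thresholding rules $\max(\lambda,\gamma)$ and $\max(|\lambda|,\gamma)$ with $\gamma>0$, the inequality fails even if its right side is multiplied by a constant.*

The proof is in Appendix A.7. The smoothed matrix $B_\gamma=(H^2+\gamma^2I)^{1/2}$ of [20] is the modulus of $H-i\gamma I$. It can be compared with this shifted matrix, which is never singular.

**Theorem 3.8** (Smoothed absolute value). *Let $\gamma>0$.*

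*(a) The Lanczos direction $p=-\beta V_m(T_m^2+\gamma^2I)^{-1/2}e_1$ satisfies*

$$\|B_\gamma p+g\|\le1.28\,\beta\,\big|b_me_m^T(T_m-i\gamma I)^{-1}e_1\big|.$$

*(b) There is a real $p\in\mathcal K_m$, computable from (2.1), with*

$$\|B_\gamma p+g\|\le1.8\min_{p'\in\mathcal K_m+i\mathcal K_m}\|(H-i\gamma I)p'+g\|.$$

The proof is in Appendix A.8. Part (a) gives a stopping test for the Lanczos approximation used in [20] that requires no information about the spectrum of $H$.

### 3.4. Comparing costs

We count network sweeps as in [15], where a sweep is one forward and one backward evaluation on one sample. Let $N_{X_k}$ and $N_{S_k}$ be the batch sizes and $r_o\ge1$ the oversampling parameter.

| Direction | Sweeps | Residual |
|---|---|---|
| Newton–MINRES $p_m^N$ | $N_{X_k}+2mN_{S_k}$ | $\rho_m$ in (1.2) |
| Saddle free MINRES $p_m$ | $N_{X_k}+2mN_{S_k}$ | at most $\rho_m$ in (1.3) |
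| Double pass LRSFN | $N_{X_k}+4(r+r_o)N_{S_k}$ | that of $p_r^{LR}$, if the eigenpairs are exact |
| $\tilde p_{2r+1}$ | $N_{X_k}+(4r+2)N_{S_k}$ | at most that of $p_r^{LR}$ |

Forming (3.4) takes $O(dm+m^3)$ operations and $O(dm)$ storage. LRSFN retains one advantage: the products within each pass can be computed in parallel.

The gain over methods based on $H^2$ can be quadratic. Suppose one eigenvalue lies in $[-\kappa,-1]$ and the others lie in $[1,\kappa]$. Multiplying a Chebyshev polynomial by the linear factor that vanishes at the negative eigenvalue gives

$$\rho_m\le2(1+\kappa)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{m-1}\|g\|.$$

Thus $O(\sqrt\kappa\log(\kappa/\eta))$ products give relative residual $\eta$.

Now suppose an even $s\in\mathbb P_{m-1}$ has $|1-\lambda s(\lambda)|\le\eta<1$ on $[1,\kappa]$. Then $1-\lambda^2s(\lambda)^2/(1+\eta^2)$ is a polynomial of degree at most $m$ in $\lambda^2$. It equals one at the origin and is bounded by $2\eta/(1+\eta^2)$ for $\lambda^2\in[1,\kappa^2]$. Chebyshev's extremal property gives $\eta\ge((\kappa-1)/(\kappa+1))^m$, so $m\ge\frac{\kappa-1}2\log(1/\eta)$.

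## 4. Conclusion

The saddle free Newton system can be solved to a given residual with no more Hessian-vector products than MINRES needs for the Newton system. The resulting method gives descent directions, benefits from clustered eigenvalues, and moves away from nondegenerate saddle points at a rate independent of conditioning. With one more interpolation node, it also matches the accuracy of exact low rank saddle free Newton.

Our lower bounds concern $\gamma=0$, and Theorem 3.3(b) covers deterministic algorithms only. We have not determined the minimax residual for $\gamma>0$ or the best constants in Theorem 3.8. We also have not tested the methods in neural network training.

## Appendix A. Residual Estimates

Let $\xi_0,\xi_1,\dots$ be independent exponential random variables with mean one. Square brackets after a function denote divided differences.

The first lemma rests on the classical partial fraction formula for convolutions of exponential densities [10]. Laplace representations of Krylov errors also appear in [8]. What matters here is that the average is taken against a probability measure, even when the nodes have both signs.

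**Lemma A.1.** *Let $h:\mathbb R\to\mathbb R$ be bounded and continuous away from $0$. Define $f(\lambda)=\lambda^{-1}\mathbb E[h(\xi_0/\lambda)]$ for $\lambda\ne0$. For nonzero real $\theta_0,\dots,\theta_n$,*

$$(-1)^n\theta_0\cdots\theta_n\,f[\theta_0,\dots,\theta_n]=\mathbb E\Big[h\Big(\sum_{j=0}^n\frac{\xi_j}{\theta_j}\Big)\Big].\tag{A.1}$$

*Let $s$ interpolate $f$ at $\theta_1,\dots,\theta_n$, and put $q(\lambda)=\prod_{j=1}^n(1-\lambda/\theta_j)$ and $Y=\sum_{j=1}^n\xi_j/\theta_j$. Then for $\lambda>0$,*

$$f(\lambda)-s(\lambda)=q(\lambda)\,\mathbb E\Big[\int_0^\infty e^{-\lambda x}h(x+Y)\,dx\Big].\tag{A.2}$$

*Proof.* On each half line $f$ is a Laplace transform, so it is smooth. Suppose first that the nodes are distinct. The characteristic function of $\xi_j/\theta_j$ is $\theta_j/(\theta_j-it)$, and partial fractions give

$$\prod_{j=0}^n\frac{\theta_j}{\theta_j-it}=\sum_{j=0}^nl_j\frac{\theta_j}{\theta_j-it},\qquad l_j=\prod_{k\ne j}\frac{\theta_k}{\theta_k-\theta_j}.$$

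A finite signed measure is determined by its Fourier transform. So the law of the sum is the combination of the laws of the $\xi_j/\theta_j$ with coefficients $l_j$. The right side of (A.1) therefore equals

$$\sum_jl_j\theta_jf(\theta_j)=\theta_0\cdots\theta_n\sum_j\frac{f(\theta_j)}{\prod_{k\ne j}(\theta_k-\theta_j)},$$

which is the left side. Repeated nodes follow by continuity and dominated convergence, since the sum has no atom at $0$.

Finally, $f(\lambda)-s(\lambda)=f[\lambda,\theta_1,\dots,\theta_n]\prod_{j=1}^n(\lambda-\theta_j)$. By (A.1) with $\theta_0=\lambda$, this equals $q(\lambda)\lambda^{-1}\mathbb E[h(\xi_0/\lambda+Y)]$. Integrating over $\xi_0$ gives (A.2). ∎

**Lemma A.2.** *For $\lambda>0$ and $\gamma,a\ge0$, let $J(a)=(\lambda+\gamma)\int_0^ae^{-\lambda x-\gamma(a-x)}dx$. Then*

$$0\le J(a)\le1,\qquad J(a)+e^{-\lambda a}+e^{-\gamma a}\le2.$$

*Proof.* Put $y=(\lambda+\gamma)a/2$ and $z=(\lambda-\gamma)a/2$, so that $|z|\le y$. The function $\sinh(z)/z$, extended by $1$ at $0$, increases with $|z|$. Hence

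$$J(a)=2ye^{-y}\frac{\sinh z}z\le2e^{-y}\sinh y\le1.$$

For the second bound,

$$J(a)\le\int_0^a\lambda e^{-\lambda x}dx+\int_0^a\gamma e^{-\gamma(a-x)}dx=2-e^{-\lambda a}-e^{-\gamma a}.\qquad∎$$

### A.1. Proof of Theorem 3.1

Write $q(\lambda)=\prod_j(1-a_j\lambda)$ with $a_j\in\mathbb C$. For real $\lambda$,

$$|1-(\operatorname{Re}a_j)\lambda|\le|1-a_j\lambda|.\tag{A.3}$$

Replacing each $a_j$ by its real part, we may assume that $q$ has real roots $\theta_1,\dots,\theta_n$, with $n\le m$. Let $s$ interpolate $f_\gamma$ at these roots.

Since $f_\gamma$ is even, reflecting the nodes replaces $s(\lambda)$ by $s(-\lambda)$. It therefore suffices to prove (3.2) for $\lambda>0$. The case $\lambda=0$ follows by continuity.

The function $h(x)=\operatorname{sign}(x)e^{-\gamma|x|}$ gives $f=f_\gamma$ in Lemma A.1. By (A.2),

$$1-(\lambda+\gamma)s(\lambda)=q(\lambda)\,\mathbb E[K(Y)],\qquad K(y)=(\lambda+\gamma)\int_0^\infty e^{-\lambda x}h(x+y)\,dx.$$

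For $a\ge0$, direct integration gives

$$K(a)=e^{-\gamma a},\qquad K(-a)=e^{-\lambda a}-J(a).$$

Thus $|K|\le1$ by Lemma A.2, which proves (3.2). To obtain (3.3), write $Hp^N+g=q(H)g$ with $q\in\mathcal Q_m$ and take $p=-s(H)g$. ∎

### A.2. Proof of Theorem 3.2

We describe the small problem in terms of $\bar T_m$ alone, so that the description also applies in Theorem 3.4. Define polynomials $\pi_0=1,\pi_1,\dots,\pi_m$ by

$$x\,(\pi_0,\dots,\pi_{m-1})=(\pi_0,\dots,\pi_m)\bar T_m.$$

Let $\hat T$ be a symmetric matrix of order $m+1$ whose first $m$ columns form $\bar T_m$. Let $\nu$ be the spectral probability measure of $(\hat T,e_1)$. Since $\pi_j(\hat T)e_1=e_{j+1}$, the $\pi_j$ form an orthonormal basis of $\mathbb P_m$ in $L^2(\nu)$. Inner products and norms of polynomials refer to this space, and coefficient vectors refer to this basis.

The next lemma collects standard properties of harmonic Ritz values; compare [17, 22].

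**Lemma A.3.** *Let $q$ minimize $\|q\|$ over $\mathcal Q_m$, and let $n=\deg q$.*

*(a) The roots $\theta_1,\dots,\theta_n$ of $q$ are real and simple.*

*(b) There are positive weights $\omega_0,\dots,\omega_n$ with sum one and $\omega_0=\|q\|^2$ such that*

$$\int P\,d\nu=\omega_0P(0)+\sum_{j=1}^n\omega_jP(\theta_j)\qquad\text{for all }P\in\mathbb P_{2n}.$$

*(c) The coefficient vector of $q$ is $e_1-\bar T_mR^{-1}CRe_1$. That of the interpolant $s$ of $f_\gamma$ at the $\theta_j$ is $R^{-1}|C|(I+\gamma|C|)^{-1}Re_1$.*

*Proof.* Minimality gives $q\perp x\mathbb P_{m-1}$. If $\theta$ were a nonreal or repeated root, then $q=(x-\theta)(x-\bar\theta)\pi$ with $\pi$ real and nonzero. We would have

$$0=(q,x^2\pi)\ge\|x(x-\operatorname{Re}\theta)\pi\|^2>0.$$

This proves (a).

For (b), divide $P$ by $xq$. The quotient lies in $\mathbb P_{m-1}$, so only the remainder contributes to the integral. The remainder interpolates $P$ at $0,\theta_1,\dots,\theta_n$, which gives a rule of the stated form. Applying the rule to $1$, to $q^2$, and to the squared Lagrange polynomials gives the claims about the weights.

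For (c), let $D=R^{-1}CR=(\bar T_m^T\bar T_m)^{-1}T_m$, viewed as an operator on $\mathbb P_{m-1}$. Then $(xD\pi,x\pi')=(\pi,x\pi')$ for all $\pi,\pi'\in\mathbb P_{m-1}$. So $xD\pi$ is the orthogonal projection of $\pi$ onto $x\mathbb P_{m-1}$, that is,

$$xD\pi=\pi-\pi(0)q.$$

Taking $\pi=1$ gives the formula for $q$. The identity also shows that $D1\in\mathbb P_{n-1}$, that $D$ preserves $\mathbb P_{n-1}$, and that $(D\pi)(\theta_j)=\pi(\theta_j)/\theta_j$.

Choose a polynomial $\chi$ that agrees with $a\mapsto|a|/(1+\gamma|a|)$ at $0$, at each $1/\theta_j$, and on the spectrum of $C$. Since $\chi(0)=0$, we have $\chi(D)1\in\mathbb P_{n-1}$. Its value at $\theta_j$ is $\chi(1/\theta_j)=f_\gamma(\theta_j)$. Hence $s=\chi(D)1$, whose coefficient vector is $R^{-1}\chi(C)Re_1$. ∎

Under (2.1) we have $\beta v_{j+1}=\pi_j(H)g$. Therefore $\rho_m=\|q(H)g\|=\beta\|q\|$ and $p_m=-s(H)g$. Theorem 3.1 gives the residual bound.

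For $\gamma>0$, inequality (3.2) at $\lambda=0$ gives $s(0)\ge0$. The same holds for $\gamma=0$, because $s$ depends continuously on $\gamma$. Using Lemma A.3(b) and $|\theta|f_\gamma(\theta)\le1$, we obtain

$$\begin{aligned}
-g^Tp_m&=\beta^2\int s\,d\nu\ \ge\ \beta^2\sum_{j=1}^n\omega_jf_\gamma(\theta_j),\\
|p_m^THp_m|&=\beta^2\Big|\sum_{j=1}^n\omega_j\theta_jf_\gamma(\theta_j)^2\Big|\ \le\ \beta^2\sum_{j=1}^n\omega_jf_\gamma(\theta_j),\\
\|Hp_m\|^2&=\beta^2\sum_{j=1}^n\omega_j\theta_j^2f_\gamma(\theta_j)^2\ \le\ \beta^2(1-\omega_0)=\|g\|^2-\rho_m^2.
\end{aligned}$$

If $\rho_m<\|g\|$, then $n\ge1$ and the first sum is positive. ∎

### A.3. Proof of Theorem 3.3

(a) All matrices in $\mathcal H_m$ produce the same $p_m$ and $\rho_m$. The upper bound thus follows from Theorem 3.2.

For the lower bound, fix $p$ and let $y=Hp_m^N+g$. Then $y\perp H\mathcal K_m$ and $y^Tg=\|y\|^2=\rho_m^2$, which is positive by A1. The vector $z=Hy$ is orthogonal to $\mathcal K_m$, so $H_c=H-czz^T$ belongs to $\mathcal H_m$ for every real $c$. For any $x\ne0$,

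$$\big\||H_c|p+g\big\|\ge\frac{x^Tg-\|H_cx\|\,\|p\|}{\|x\|}.\tag{A.4}$$

If $z=0$ or $y^Tz\ne0$, we can choose $c$ with $H_cy=0$. Taking $x=y$ then makes the right side equal to $\rho_m$.

Otherwise take $x=y+z/(c\|z\|^2)$. Then $H_cx=Hz/(c\|z\|^2)$, and the right side of (A.4) tends to $\rho_m$ as $c\to\infty$.

(b) We may assume $\eta<1$. Fix a unit vector $g'$. We claim that some $s\in\mathbb P_{2n+1}$ satisfies

$$\|(I-|H|s(H))g'\|\le\eta.\tag{A.5}$$

If $\dim\mathcal K_{2n+2}(H,g')<2n+2$, this space is invariant and contains the least squares solution $-|H|^\dagger g'$. No output has a smaller residual, so (A.5) holds.

Otherwise we use the rotation argument of [13]. Let $H_0=H$. Suppose the algorithm, run on $H_{j-1}$, makes queries $x_i\in\mathcal K_{2i}(H_{j-1},g')$ for $i<j$. Let $x_j$ be its next query, or its output if $j=n+1$. Choose an orthogonal $W$ that is the identity on $\mathcal K_{2j-1}(H_{j-1},g')$ and satisfies $x_j\in W\mathcal K_{2j}(H_{j-1},g')$. Set $H_j=WH_{j-1}W^T$.

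The matrices $H_j$ and $H_{j-1}$ agree on $\mathcal K_{2j-2}(H_{j-1},g')$. So the algorithm run on $H_j$ produces the same $x_1,\dots,x_j$, and now $x_i\in\mathcal K_{2i}(H_j,g')$ for all $i\le j$. At the end, the output on $H_{n+1}$ is $-s(H_{n+1})g'$ with $s\in\mathbb P_{2n+1}$. Every rotation fixes $g'$, so (A.5) follows.

As $g'$ varies, (A.5) says that

$$\min_{s\in\mathbb P_{2n+1}}\sum_i\zeta_i\big(1-|\lambda_i|s(\lambda_i)\big)^2\le\eta^2$$

for every probability vector $\zeta$. The sum is convex in $s$ and linear in $\zeta$, and the simplex is compact. By the minimax theorem, a single $s$ satisfies $|1-|\lambda_i|s(\lambda_i)|\le\eta$ for all $i$. Then

$$q(\lambda)=1-\frac{\lambda^2s(\lambda)^2}{1+\eta^2}$$

belongs to $\mathcal Q_{4n+4}$, and $|q(\lambda_i)|\le2\eta/(1+\eta^2)$ for all $i$. ∎

### A.4. Proof of Theorem 3.4

Let $q$, $s$ and $\theta_j$ be as in Lemma A.3. We first show that for each real $\lambda$ there are $c\in[-1,1]$ and $\pi\in\mathbb P_{n-1}$ such that

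$$1-(|\lambda|+\gamma)s(x)=c\,q(x)+(\lambda-x)\pi(x),\qquad\|x\pi\|\le1.\tag{A.6}$$

Suppose $q(\lambda)\ne0$. Evaluating at $x=\lambda$ determines $c$, and $|c|\le1$ by (3.2). Division by $\lambda-x$ then determines $\pi$. At the roots,

$$|\theta_j\pi(\theta_j)|=\frac{|\theta_j|}{|\theta_j|+\gamma}\cdot\frac{\big||\theta_j|-|\lambda|\big|}{|\theta_j-\lambda|}\le1,$$

so $\|x\pi\|\le1$ by Lemma A.3(b). The admissible pairs $(c,\pi)$ form a compact set, so (A.6) extends by a limit to the case $q(\lambda)=0$.

Now let $(\lambda,u)$ be an eigenpair of $H$. Define a linear functional on $\mathbb P_m$ by $\ell(\pi_j)=u^Tv_{j+1}$. If $y$ is the coefficient vector of $\pi$, the perturbed Lanczos relation gives

$$\ell((\lambda-x)\pi)=u^T\Delta y,\qquad\|Ry\|=\|x\pi\|\le1.$$

Applying $\beta\ell$ to (A.6) yields

$$|u^T(A_\gamma p_m+g)|\le\beta|\ell(q)|+\beta\|u^T\Delta R^{-1}\|.$$

By Lemma A.3(c), $\ell(q)=u^TV_{m+1}(e_1-\bar T_mR^{-1}CRe_1)$. Taking the Euclidean norm over $u=u_1,\dots,u_d$ and using the triangle inequality finishes the proof. ∎

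### A.5. Proof of Theorem 3.5

We have $\|H-H_*\|\le\delta_k$, so $\|H^{-1}\|\le2/\mu$. Let $p$ be the step and $e=|H|p+g$. Theorem 3.2 gives $\|e\|\le\eta_k\|g\|$ and $\|p\|\le2\|g\|/\mu$. Both bounds also hold at breakdown.

Put $S=\operatorname{sign}(H)$ and $S_*=\operatorname{sign}(H_*)=I-2\Pi$. The formula $S=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(H+itI)^{-1}dt$ and the resolvent identity give

$$\|S-S_*\|\le\frac1\pi\int_{\mathbb R}\frac{\delta_k\,dt}{\mu^2/4+t^2}=\frac{2\delta_k}\mu.$$

Since $Hp=S(e-g)$, Taylor's theorem gives

$$\nabla F(w_{k+1})-2\Pi\nabla F(w_k)=S_*(\nabla F(w_k)-g)+Se+(S_*-S)g+(\nabla^2F(w_k)-H)p+z,$$

where $\|z\|\le\frac M2\|p\|^2$. The five terms are bounded by $c_0$, $\eta_k\|g\|$, $2\delta_k\|g\|/\mu$, $2\delta_k\|g\|/\mu$, and $c_2\|g\|^2$, respectively. ∎

### A.6. Proof of Theorem 3.6

(a) The replacement in (A.3) preserves evenness, so we may assume that $q$ has real roots. Write

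$$f_\gamma(\lambda)=\frac{1-\lambda\hat f(\lambda)}\gamma,\qquad\hat f(\lambda)=\frac{\operatorname{sign}\lambda}{|\lambda|+\gamma}.$$

Let $\hat s$ interpolate $\hat f$ at the roots of $q$. Then $s=(1-\lambda\hat s)/\gamma$ lies in $\mathbb P_{m-1}$ and interpolates $f_\gamma$ at those roots and at $0$. As before, it suffices to consider $\lambda>0$.

The function $h(x)=e^{-\gamma|x|}$ gives $f=\hat f$ in Lemma A.1. By (A.2),

$$1-(\lambda+\gamma)s(\lambda)=-\frac{\lambda q(\lambda)}\gamma\,\mathbb E[\hat K(Y)],\qquad\hat K(y)=(\lambda+\gamma)\int_0^\infty e^{-\lambda x-\gamma|x+y|}dx.$$

For $a\ge0$ we have $\hat K(a)=e^{-\gamma a}$ and $\hat K(-a)=e^{-\lambda a}+J(a)$. Both are nonnegative, and their sum is at most $2$ by Lemma A.2. Hence $0\le\mathbb E[\hat K(Y)]\le2$. If $q$ is even, then $Y$ and $-Y$ have the same law, and the expectation is at most $1$.

(b) Expanding in eigenvectors gives

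$$\|A_\gamma p_r^{LR}+g\|^2=\frac1{\gamma^2}\sum_{i>r}\lambda_i^2(u_i^Tg)^2.$$

Let $q(\lambda)=\prod(1-\lambda^2/\lambda_i^2)$, where the product runs over $i\le r$ with $\lambda_i\ne0$. This is an even element of $\mathcal Q_{2r}$. It satisfies $\lambda_iq(\lambda_i)=0$ for $i\le r$ and $0\le q(\lambda_i)\le1$ for $i>r$. This proves the first inequality, and also the second if $\lambda_{r+1}=0$.

If $L=|\lambda_{r+1}|>0$, multiply $q$ by

$$\frac{(-1)^jL\,\mathcal T_{2j+1}(\lambda/L)}{(2j+1)\lambda},$$

where $\mathcal T_{2j+1}$ is the Chebyshev polynomial. This factor is an even element of $\mathcal Q_{2j}$. Its product with $\lambda$ has modulus at most $L/(2j+1)$ on $[-L,L]$, which proves the second inequality. ∎

### A.7. Proof of Theorem 3.7

Sufficiency is (1.4). For necessity, take $m=1$, $H=\operatorname{diag}(a,b)$, and $g=(\epsilon,1)^T$ with $\epsilon>0$. Both sides of the inequality are distances from $g$ to a line, and it reads

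$$\frac{\epsilon|\varphi(a)-\varphi(b)|}{\sqrt{\epsilon^2\varphi(a)^2+\varphi(b)^2}}\le\frac{\epsilon|a-b|}{\sqrt{\epsilon^2a^2+b^2}}.$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $|1-\varphi(a)/\varphi(b)|\le|1-a/b|$. For $a<0<b$, multiply by $b$ and let $b\to0$ to get $\varphi(a)\le|a|$. For $b<0<a$, divide by $a$ and let $a\to\infty$ to get $\varphi(b)\ge|b|$. So $\varphi$ is the absolute value.

For the thresholding rules, take $H=\gamma\operatorname{diag}(1-\epsilon,1,1+\epsilon)$ with $0<\epsilon<1$, and $g=(1,1,1)^T$. The polynomial $(1-\lambda/\gamma)^2$ gives $\rho_2\le\sqrt2\,\epsilon^2$. The vector $z=(1,-2,1)^T$ is orthogonal to $\mathcal K_2$, and $\varphi(H)=\gamma\operatorname{diag}(1,1,1+\epsilon)$. Hence every $p\in\mathcal K_2$ satisfies

$$\|\varphi(H)p+g\|\ge\gamma\,\frac{|z^T\varphi(H)^{-1}g|}{\|z\|}=\frac\epsilon{\sqrt6\,(1+\epsilon)}.$$

The ratio of this bound to $\rho_2$ tends to infinity as $\epsilon\to0$. ∎

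### A.8. Proof of Theorem 3.8

Let $f(\lambda)=(\lambda^2+\gamma^2)^{-1/2}$ and $c_*=((1+\sqrt5)/2)^{1/2}<1.28$. We first show that for all real nodes,

$$Z:=\frac{|f[\theta_0,\dots,\theta_n]|}{f(\theta_0)\cdots f(\theta_n)}\le c_*.\tag{A.7}$$

Define $\sigma>0$ by $\sigma^2=\gamma^2\sum_jf(\theta_j)^2$. With $t=\gamma\sqrt{1+v^2}$,

$$f(\lambda)=\frac2\pi\int_0^\infty\operatorname{Im}\frac1{\lambda-it}\,\frac{dv}{\sqrt{1+v^2}}.$$

The divided difference of $1/(\lambda-it)$ has modulus

$$\prod_j|\theta_j-it|^{-1}=\prod_j\frac{f(\theta_j)}{\sqrt{1+\gamma^2f(\theta_j)^2v^2}}\le\frac{\prod_jf(\theta_j)}{\sqrt{1+\sigma^2v^2}}.$$

Since $(1+v^2)(1+\sigma^2v^2)\ge(1+\sigma v^2)^2$, it follows that

$$Z\le\frac2\pi\int_0^\infty\frac{dv}{1+\sigma v^2}=\sigma^{-1/2}.$$

If $\sigma<1$, no node is zero and a second bound is available. The Bessel function satisfies $|J_0|\le1$ and $\int_0^\infty e^{-\lambda x}J_0(\gamma x)\,dx=f(\lambda)$ for $\lambda>0$. So (A.1) applies with $h(x)=\operatorname{sign}(x)J_0(\gamma x)$ and gives

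$$Z\le\prod_j\frac1{|\theta_j|f(\theta_j)}=\prod_j\big(1-\gamma^2f(\theta_j)^2\big)^{-1/2}\le(1-\sigma^2)^{-1/2}.$$

Use the first bound when $\sigma\ge(\sqrt5-1)/2$ and the second otherwise. This proves (A.7).

Let $P$ be a nonzero polynomial with only real roots, and let $s$ interpolate $f$ at those roots. The interpolation error formula and (A.7) give $|1-s(\lambda)/f(\lambda)|\le c_*|P(\lambda)|/|P(i\gamma)|$ on $\mathbb R$. Hence $p=-s(H)g$ satisfies

$$\|B_\gamma p+g\|\le c_*\frac{\|P(H)g\|}{|P(i\gamma)|}.\tag{A.8}$$

(a) Take $P$ to be the characteristic polynomial of $T_m$, so that $p$ is the Lanczos direction. The vector $P(H)g/P(i\gamma)$ is the residual of the Galerkin solution $-\beta V_m(T_m-i\gamma I)^{-1}e_1$ of the shifted system. By (2.1), its norm is $\beta|b_me_m^T(T_m-i\gamma I)^{-1}e_1|$.

(b) The minimum in the statement equals $\|G(H)g\|$ for a complex polynomial $G$ of degree at most $m$ with $G(i\gamma)=1$. This polynomial is computable from $\bar T_m$. Replace each root of $G$ in the open upper half plane by its conjugate. This preserves $|G|$ on $\mathbb R$ and gives $|G(i\gamma)|\ge1$.

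Write $G=P_1+iP_2$ with real polynomials $P_1,P_2$. Each $P_j$ is either zero or has only real roots, by the Hermite–Biehler argument. Indeed, if $P_j(z)=0$ with $\operatorname{Im}z>0$, then $|G(z)|=|G(\bar z)|$, which forces all roots of $G$ to be real. Then $P_j$ is a constant multiple of $G$, and so it is zero.

Finally,

$$\|P_1(H)g\|^2+\|P_2(H)g\|^2=\|G(H)g\|^2,\qquad|P_1(i\gamma)|^2+|P_2(i\gamma)|^2\ge\tfrac12.$$

So some nonzero $P_j$ satisfies $\|P_j(H)g\|/|P_j(i\gamma)|\le\sqrt2\,\|G(H)g\|$. The result follows from (A.8), since $\sqrt2\,c_*<1.8$. ∎
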